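\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{mytheo}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bl}{\mathbf{l}}

\begin{document}
\title{Exact goodness-of-fit tests under left truncation: existence for the log-logistic distribution, impossibility for its Mittag-Leffler extension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under left truncation at a given point, the critical values of the usual goodness-of-fit tests depend on the unknown parameters. We ask whether any useful test is exact, that is, has the same rejection probability at all parameter values. A sufficient condition on the tail expansion of a density is given under which the order statistic of a truncated sample is complete, so that every exact test is powerless. It holds at every sample size for the three-parameter power Mittag-Leffler family, which joins the log-logistic to the Weibull distribution. It also holds for an explicit log-location-scale family whose baseline is arbitrarily close to the log-logistic one. The log-logistic distribution itself behaves in the opposite way. For every sample size $N\geq4$ it has a non-randomised, permutation-invariant $p$-value that is exactly uniform. This $p$-value can be made asymptotically equivalent to that of the Kolmogorov-Smirnov or the Anderson-Darling test under the hypothesis and contiguous alternatives. It detects every alternative whose density on the logarithmic scale has bounded variation, apart from an explicit family which no exact test can detect.
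\end{abstract}

\section{Preliminaries}

The log-logistic distribution with scale $\alpha>0$ and shape $\beta>0$, left-truncated at a given point $x_L>0$, has the survival function
\begin{equation}
\mathrm{prob}(X>x)=\frac{1+(x_L/\alpha)^\beta}{1+(x/\alpha)^\beta},\qquad x>x_L .
\label{eq:LL}
\end{equation}
Kreer, K{\i}z{\i}lers\"u, Guscott, Schmitz and Thomas \cite{Kreer} analysed its maximum likelihood estimator and used it to tabulate critical values of the Kolmogorov-Smirnov (KS) and Anderson-Darling (AD) tests. Without truncation such critical values are free of the parameters, by invariance \cite{DavidJohnson}. With truncation they depend on the unknown quantity $\eta=(x_L/\alpha)^\beta$, so the tables must be entered with an estimate and the level is guaranteed only approximately. The Weibull distribution shows the same effect \cite{KKT}.

This raises the question whether the dependence belongs to the KS and AD statistics or to the truncated model itself. We call a test \emph{exact} if its rejection probability is the same for every member of the model. These are the similar tests of the classical theory; conservative tests such as those of \cite{BergerBoos} are not included.

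Exact tests usually come from invariance or from conditioning on a sufficient statistic. Truncation destroys the invariance, and conditioning is useless when the minimal sufficient statistic is the order statistic. The parametric bootstrap \cite{Stute} and approximate co-sufficient sampling \cite{BarberJanson} then control the level up to an error that vanishes asymptotically. Feller \cite{Feller} noticed that similar regions need not exist, and Linnik \cite{Linnik} constructed them for constrained exponential families. Mattner \cite{Mattner} proved that the order statistic is complete for generic smooth parametric models, which does not decide the matter for any particular family. For multinomial data the question is algebraic, and explicit examples of both kinds are given by McCormack \cite{McCormack}. Zhang, Ramdas and Wang \cite{ZRW} characterise the existence of exact $p$-values when the hypotheses are polytopes.

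We show that both extremes occur among left-truncated heavy-tailed distributions. Let $E_\kappa(z)=\sum_{j\geq0}z^j/\Gamma(1+\kappa j)$. For $0<\kappa<1$ the function $E_\kappa(-z)$ is completely monotone \cite{Pollard}, and
\begin{equation}
\mathrm{prob}(X>x)=\frac{E_\kappa\left(-(x/\alpha)^\beta\right)}{E_\kappa\left(-(x_L/\alpha)^\beta\right)},\qquad x>x_L ,
\label{eq:ML}
\end{equation}
is the left-truncated power Mittag-Leffler distribution, a model for heavy-tailed risks \cite{ABB}. It becomes the Weibull distribution at $\kappa=1$ and tends to Eq.~(\ref{eq:LL}) as $\kappa\to0$ \cite{Simon}. We prove that its order statistic is complete for every sample size, as if the model were nonparametric. We know of no earlier example of this among parametric families of continuous distributions in actual use. For Eq.~(\ref{eq:LL}), in contrast, we construct exact tests that need no randomisation and have the full local asymptotic power of the KS and AD tests.

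Section 2 states the theorems. Section 3 describes the exact test, and Section 4 discusses the scope of the results. The proofs follow in Section 5, with one asymptotic lemma deferred to the Appendix.

\section{Mathematical results}

\subsection{Scaling and tail expansions}

Samples $X_1,\dots,X_N$ are independent and identically distributed (i.i.d.) throughout. Dividing by $x_L$, we may take $x_L=1$. The order statistic is \emph{complete} for a family if every symmetric function $\varphi(X_1,\dots,X_N)$ that is integrable with mean zero under each member vanishes almost surely.

Let $g_\kappa$ be probability densities on $(0,\infty)$, indexed by a non-empty set $\mathcal K$ which may be a single point. Their left-truncated scale family has the densities
\begin{equation}
f(x|\alpha,\kappa)=\frac{\alpha^{-1}g_\kappa(x/\alpha)}{\int_{1/\alpha}^\infty g_\kappa(t)\,dt},\qquad x>1,\quad \alpha>0,\quad \kappa\in\mathcal K .
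\label{eq:family}
\end{equation}
We suppose that there are exponents $0<\omega_1<\omega_2<\dots\to\infty$ such that, for each $\kappa$ and $n$,
\begin{equation}
g_\kappa(x)=\sum_{k=1}^n a_k(\kappa)\,x^{-\omega_k-1}+\mathcal O\left(x^{-\omega_{n+1}-1}\right)\quad(x\to\infty),\qquad a_1(\kappa)>0 .
\label{eq:tail}
\end{equation}
For a multiset $\bk=\{k_1,\dots,k_N\}$ of indices put $\omega_\bk=\sum_i\omega_{k_i}$ and $a_\bk=\prod_i a_{k_i}$. We call $\bk$ \emph{isolated} if the function $a_\bk$ on $\mathcal K$ lies outside the linear span of those $a_\bl$ for which $\bl\neq\bk$ has $N$ elements and $\omega_\bl=\omega_\bk$. If there is no such $\bl$, this means $a_\bk\not\equiv0$.

\subsection{A polynomial identity for the log-logistic distribution}

For Eq.~(\ref{eq:LL}) we use $Y=\ln X>0$, $\lambda=\alpha^\beta$ and $c=\beta/(1+\lambda)$. The survival function of $Y$ is
\begin{equation}
S(y)=\frac{1+\lambda}{\lambda+e^{\beta y}}=\left(1+c\int_0^ye^{\beta t}\,dt\right)^{-1}.
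\label{eq:S}
\end{equation}
We write $\theta=(c,\beta)$. The log-logistic family $\LL$ is given by $0<c<\beta$. The last expression defines a distribution for all $c>0$ and $\beta\geq0$, and we denote this larger family by $\LL^*$. For $c=\beta$ the variable $X$ is Pareto, which is the degenerate case of \cite{Kreer}. For $c>\beta>0$ the variable $Y$ is exponential-geometric \cite{AdamidisLoukas}, and for $\beta=0$ it has a Lomax distribution.

\begin{mylemma}[Identity]\label{lem:identity}
For $y\geq0$ and $h>0$ put $S_j=S(y+jh)$ and $p_j=S_{j-1}-S_j$. Every member of $\LL^*$ satisfies
\begin{equation}
p_1p_3S_1S_2-p_2^2S_0S_3=0 .
\label{eq:identity}
\end{equation}
\end{mylemma}

\begin{proof}
Let $\Delta_j=1/S_j-1/S_{j-1}$. The left-hand side equals
\begin{equation}
S_0S_1^2S_2^2S_3\,(\Delta_1\Delta_3-\Delta_2^2),
\label{eq:factor}
\end{equation}
and by Eq.~(\ref{eq:S}) the $\Delta_j$ form a geometric progression.
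\end{proof}

With $I_j=(y+(j-1)h,\,y+jh]$, the left-hand side of Eq.~(\ref{eq:identity}) is, for any distribution, the expectation of
\begin{equation}
\begin{split}
\psi={}&\one\{Y_1\in I_1,\ Y_2\in I_3,\ Y_3>y+h,\ Y_4>y+2h\}\\
&-\one\{Y_1\in I_2,\ Y_2\in I_2,\ Y_3>y,\ Y_4>y+3h\}.
\end{split}
\label{eq:kernel}
\end{equation}
The functions $\pm\psi$ with dyadic rational $y$ and $h$ will be called \emph{basic kernels}. We enumerate them as $\psi_1,\psi_2,\dots$

\subsection{The main theorems}

The first theorem shows how truncation can make the order statistic complete.

\begin{mytheo}[Completeness]\label{thm:complete}
Assume Eq.~(\ref{eq:tail}) and fix $N\geq1$. Suppose that there is a set $A$ of indices with $1\in A$ and $\sum_{k\in A}1/\omega_k=\infty$, such that every multiset of $N$ indices from $A$ is isolated. Then the order statistic of $N$ observations is complete for the family Eq.~(\ref{eq:family}).
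\end{mytheo}

The next theorem verifies this condition in two cases.

\begin{mytheo}[Two complete families]\label{thm:examples}
For every $N\geq1$ the order statistic is complete for each of the following families.
\begin{enumerate}[(1)]
\item The family Eq.~(\ref{eq:ML}), with $(\alpha,\beta,\kappa)$ ranging over any non-empty open subset of $(0,\infty)^2\times(0,1)$.
\item The left truncation of the family with survival functions $\bar G((x/\alpha)^\beta)$, $\alpha,\beta>0$, where
\begin{equation}
\bar G(x)=\sum_{k\geq1}\frac{(1-\varepsilon)\varepsilon^{k-1}}{1+x^{\nu_k}} .
\label{eq:primes}
\end{equation}
Here $\varepsilon\in(0,1)$ is fixed and $\nu_k>0$ is such that $2\nu_k^2$ is the $k$-th prime.
\end{enumerate}
\end{mytheo}

The baseline Eq.~(\ref{eq:primes}) is within $\varepsilon$ of the log-logistic baseline in total variation. Before truncation this is a log-location-scale family, so the $N-2$ ratios of consecutive spacings of the $\ln X_i$ have a parameter-free distribution. Truncation alone removes all such statistics, as the following corollary shows.

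\begin{mycorollary}\label{cor}
For the families of Theorem~\ref{thm:examples} and every $N$ the following statements hold.
\begin{enumerate}[(1)]
\item A symmetric statistic whose distribution is free of the parameters is almost surely constant.
\item An exact test of level $\gamma$, randomised or not, has rejection probability $\gamma$ under every density on $(1,\infty)$.
\item The same is true of every test of level at most $\gamma$ whose power is at least $\gamma$ against all densities outside the family.
\item Every symmetric statistic with finite variance is the uniformly minimum variance unbiased estimator of its expectation.
\end{enumerate}
\end{mycorollary}

In particular no table of KS or AD critical values, however it depends on the maximum likelihood estimates, has an exact level $\gamma\in(0,1)$ for these families.

We now turn to the log-logistic distribution. Let $T_N$ be either the KS or the AD statistic with maximum likelihood estimates, and let $K_\theta$ be its limiting distribution function under $\theta\in\LL$ (see Section~\ref{sec:KSAD}). Then $1-K_\theta(T_N)$ is the asymptotic $p$-value obtained by entering the tables with the true parameter.

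\begin{mytheo}[Exact non-randomised tests]\label{thm:exact}
There are symmetric Borel functions $\Pi_N:(1,\infty)^N\to[0,1]$, $N\geq4$, with the following properties.
\begin{enumerate}[(1)]
\item For every $N\geq4$ and every $\theta\in\LL$, the statistic $\Pi_N=\Pi_N(X_1,\dots,X_N)$ is exactly uniform on $[0,1]$.
\item For every fixed $\theta\in\LL$,
\[
\Pi_N-\left(1-K_\theta(T_N)\right)\longrightarrow0
\]
in probability under $\theta$, and hence under every contiguous sequence of alternatives.
\item If the distribution of the data is not in $\LL^*$ and $\ln X$ has a density of bounded variation, then $\Pi_N\to0$ in probability.
\end{enumerate}
\end{mytheo}

The last theorem shows that the exception in statement (3) cannot be avoided.

\begin{mytheo}[Undetectable alternatives]\label{thm:blind}
For any $N$, a test that is exact of level $\gamma$ for $\LL$, randomised or not, has rejection probability $\gamma$ under every member of $\LL^*$.
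\end{mytheo}

All of these statements are proved in Section~\ref{sec:proofs}.

\section{The exact hypothesis test}

\subsection{Kolmogorov-Smirnov and Anderson-Darling statistics}\label{sec:KSAD}

Let $F_N$ be the empirical distribution function of $Y_1,\dots,Y_N$, and let $\hat F$ be the member of $\LL$ fitted by maximum likelihood. Then $T_N$ is one of
\[
\sqrt N\,\sup_y|F_N(y)-\hat F(y)|,\qquad N\int\frac{(F_N-\hat F)^2}{\hat F(1-\hat F)}\,d\hat F .
\]
We put $T_N=0$ if the likelihood has no maximum in $\LL$.

For a vector $\Psi$ of $r$ basic kernels, let $Z_n(\Psi)$ be $\sqrt n$ times the average of $\Psi(Y_{i_1},\dots,Y_{i_4})$ over all quadruples of distinct indices from a sample of size $n$. For each $r$ fix a countable set of Lipschitz functions $H:\R^r\to[0,1]$ that is dense, for locally uniform convergence, in the continuous functions with values in $[0,1]$. The pairs $(\Psi,H)$ are our \emph{candidates}. We enumerate them as $(\Psi^j,H^j)$ and write
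\[
H^j_n=H^j\left(Z_n(\Psi^j)\right).
\]
The next lemma, proved in the Appendix, says that the basic kernels carry all the information used by the KS and AD tests.

\begin{mylemma}[Approximation]\label{lem:approx}
Let $\theta\in\LL$. Then $T_N$ converges in distribution and its limiting distribution function $K_\theta$ is continuous. Moreover
\[
e_n(j)=\E_\theta\left|1-K_\theta(T_n)-H^j_n\right|
\quad\text{satisfies}\quad \inf_j\,\limsup_{n\to\infty}e_n(j)=0 .
\]
\end{mylemma}

\subsection{The algorithm}\label{sec:algorithm}

Put $n=\lfloor N^{1/3}\rfloor$ and $N'=N-n^2$. The construction uses integers $J_N\to\infty$ and grid widths $h_N\to0$, which are fixed in Section~\ref{sec:proofexact}.
\begin{enumerate}
\item Count the observations $Y_i$ in each cell of the grid of width $h_N$, and compute the statistic $U$ of Lemma~\ref{lem:U}. All random numbers below are read from disjoint subsequences of the binary digits of $U$. Form a new sample with the same cell counts, in random order and with uniform positions inside the cells.
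\item Set aside the first $n^2$ observations of the new sample as a pilot. On the pilot compute the averages $\hat m_i=Z_{n^2}(\psi_i)/n$ for $i\leq J_N$.
\item If $\max_i\hat m_i>n^{-1/2}$, take the first maximising kernel $\psi_i$. Divide the other $N'$ observations into disjoint quadruples and toss for each a coin with success probability $(1+\psi_i)/2$. Return the randomised upper-tail $p$-value of the number of successes, computed for fair coins.
\item Otherwise divide the pilot into $n$ groups of size $n$ and compute $T_n$ in each. Let $q_i$ be the fraction of groups with a larger value than group $i$. Let $\hat\jmath$ be the first $j\leq J_N$ that minimises
\[
\hat e(j)=\frac1n\sum_{i=1}^n\left|q_i-H^j_n(\text{group }i)\right| .
\]
Return the statistic $R_{N'}^{\hat\jmath}$ of Lemma~\ref{lem:hedge}, computed from the other $N'$ observations.
\end{enumerate}
If $N$ is too small for these steps to be defined, return $U$.

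\section{Outlook}

Theorem~\ref{thm:exact} is an existence result. Its level is exact at every $N\geq4$, but its power statements are asymptotic and come without rates. The statistic $U$ is also a very irregular function of the data, so we do not propose the algorithm as a practical replacement for the tables of \cite{Kreer}.

One ingredient can be used directly. The two events in Eq.~(\ref{eq:kernel}) are disjoint and equally likely under the hypothesis. For cells chosen in advance, each disjoint quadruple of observations in which one of them occurs is therefore a fair coin toss, as in von Neumann's device \cite{vonNeumann}. A sign test on these tosses is valid at every sample size and needs no parameter estimate.

We leave open whether the order statistic is complete for the two-parameter Mittag-Leffler distribution, which is Eq.~(\ref{eq:ML}) with $\beta=\kappa$. There the tail exponents move with the coefficients, and Theorem~\ref{thm:complete} does not apply.

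\section{Proofs for the theorems of Section 2}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:complete}}

Let $\varphi$ be symmetric and integrable with mean zero under every member of the family. Fix $\kappa$. For small $\alpha$ the whole range $x>1$ lies in the tail of $g_\kappa(x/\alpha)$; this is where truncation enters. By Eq.~(\ref{eq:tail}), $f(x|\alpha,\kappa)$ is then bounded below by a positive multiple of $x^{-\omega_1-1}$. Hence
\[
d\mu=\varphi(x_1,\dots,x_N)\prod_{i=1}^Nx_i^{-\omega_1-1}\,dx_i
\]
is a finite symmetric signed measure on $(1,\infty)^N$. Put $\Phi(\bk)=\int\prod_ix_i^{-(\omega_{k_i}-\omega_1)}\,d\mu$. Neither $\mu$ nor $\Phi$ depends on $\kappa$.

Uniformly in $x>1$ we have, as $\alpha\to0$,
\[
\alpha^{-1}g_\kappa(x/\alpha)=\sum_{k=1}^na_k(\kappa)\,\alpha^{\omega_k}x^{-\omega_k-1}+\mathcal O\left(\alpha^{\omega_{n+1}}x^{-\omega_1-1}\right).
\]
Multiply $N$ such expansions and integrate against $\varphi$. The normalising constant in Eq.~(\ref{eq:family}) drops out because the mean is zero, and we obtain
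\[
0=\sum_{\bk:\ \max_i k_i\leq n}m_\bk\,a_\bk(\kappa)\,\Phi(\bk)\,\alpha^{\omega_\bk}+\mathcal O\left(\alpha^{\omega_{n+1}}\right),
\]
where $m_\bk\geq1$ is the number of orderings of $\bk$. Given $s$, choose $n$ with $\omega_{n+1}>s$. The sum then contains all $\bk$ with $\omega_\bk\leq s$. The coefficients of the powers of $\alpha$ up to $\alpha^s$ must vanish one after another, so
\[
\sum_{\bk:\ \omega_\bk=s}m_\bk\,\Phi(\bk)\,a_\bk(\kappa)=0\qquad\text{for all }s\text{ and all }\kappa\in\mathcal K .
\]
Therefore $\Phi(\bk)=0$ for every isolated $\bk$, and in particular for every multiset from $A$.

Substitute $u_i=1/x_i$. The exponents $\omega_k-\omega_1$, $k\in A$, start at zero and increase to infinity, and the reciprocals of the positive ones have a divergent sum. By M\"untz's theorem \cite{BorweinErdelyi} the corresponding powers of $u$ span a dense subspace of $C[0,1]$. Their tensor products thus span a dense subspace of $C([0,1]^N)$. The image of $\mu$ annihilates all these products, so $\mu=0$ and $\varphi=0$ almost everywhere. \qed

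\subsection{Proof of Theorem \ref{thm:examples}}

We start with an independence property of the gamma function. The argument is the usual one for dissimilar hypergeometric terms \cite{PWZ}.

\begin{mylemma}\label{lem:gamma}
The entire functions $M_\bk(z)=\prod_i1/\Gamma(1+k_iz)$, indexed by the multisets $\bk$ of $N$ positive integers, are linearly independent.
\end{mylemma}

\begin{proof}
We have $M_\bk(z+1)=M_\bk(z)/Q_\bk(z)$ with the polynomial
\[
Q_\bk(z)=\prod_{i=1}^N\prod_{j=1}^{k_i}(k_iz+j).
\]
Suppose that $\sum_\bk c_\bk(z)M_\bk(z)=0$ with non-zero rational functions $c_\bk$ and with the least possible number of terms. There are at least two terms. Replacing $z$ by $z+1$ gives another relation between the same $M_\bk$, which by minimality is proportional to the first. For two multisets $\bk\neq\bl$ in the relation it follows that
\[
\frac{Q_\bk(z)}{Q_\bl(z)}=\frac{\rho(z+1)}{\rho(z)},\qquad \rho=c_\bk/c_\bl .
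\]
On each residue class modulo $\mathbb Z$ the right-hand side has as many zeros as poles. So $Q_\bk$ and $Q_\bl$ have equally many zeros in each class. For an integer $d\geq1$, the number of zeros of $Q_\bk$ in $-1/d+\mathbb Z$ is the number of $i$ for which $d$ divides $k_i$. By downward induction on $d$, these numbers determine how often $d$ occurs in $\bk$. Hence $\bk=\bl$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}]
All densities concerned are positive on $(1,\infty)$, so it suffices to prove completeness for a subfamily with fixed $\beta$.

(1) Fix $\beta$ and let $(\alpha,\kappa)$ range over a rectangle $\mathcal A\times\mathcal K$ of open intervals. The baseline density is
\[
g_\kappa(x)=\frac\beta\kappa\,x^{\beta-1}E_{\kappa,\kappa}(-x^\beta),\qquad E_{\kappa,\kappa}(z)=\sum_{j\geq0}\frac{z^j}{\Gamma(\kappa+\kappa j)} .
\]
For $0<\kappa<1$ the classical asymptotic expansion \cite[Theorem 1.4]{Podlubny} gives, as $|z|\to\infty$ in $\operatorname{Re}z\geq0$,
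\begin{equation}
\frac1\kappa E_{\kappa,\kappa}(-z)=\sum_{k=1}^n\frac{(-1)^{k-1}k}{\Gamma(1-\kappa k)}\,z^{-k-1}+\mathcal O\left(|z|^{-n-2}\right).
\label{eq:MLexp}
\end{equation}
In particular every truncated density lies between two positive multiples of $x^{-\beta-1}$.

Let $\varphi$ be symmetric with mean zero on $\mathcal A\times\mathcal K$. By Eq.~(\ref{eq:MLexp}) and dominated convergence, the function
\[
t\longmapsto\int_{(1,\infty)^N}\varphi(x)\prod_ix_i^{\beta-1}E_{\kappa,\kappa}(-tx_i^\beta)\,dx
\]
is holomorphic in $\operatorname{Re}t>0$. It vanishes at $t=\alpha^{-\beta}$ for $\alpha\in\mathcal A$, hence everywhere. So $\varphi$ has mean zero for all $\alpha>0$ and $\kappa\in\mathcal K$.

By Eq.~(\ref{eq:MLexp}), the expansion Eq.~(\ref{eq:tail}) holds with $\omega_k=\beta k$ and $a_k(\kappa)=(-1)^{k-1}\beta k/\Gamma(1-\kappa k)$. Thus $a_\bk(\kappa)$ is a non-zero constant times $M_\bk(-\kappa)$. By Lemma~\ref{lem:gamma} and the identity theorem these functions are linearly independent on $\mathcal K$. Every multiset is therefore isolated, and Theorem~\ref{thm:complete} applies with $A=\{1,2,\dots\}$.

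(2) Take $\beta=1$ and $w_k=(1-\varepsilon)\varepsilon^{k-1}$. For $x\geq2$ the baseline density is
\[
g(x)=\sum_{k\geq1}\sum_{j\geq1}(-1)^{j-1}j\,w_k\nu_k\,x^{-j\nu_k-1}.
\]
The square roots of the primes are linearly independent over $\mathbb Q$, so the exponents $j\nu_k$ are distinct. Only finitely many lie below any bound, and the series converges absolutely at $x=2$. Arranging the exponents in increasing order therefore gives Eq.~(\ref{eq:tail}), with non-zero coefficients and $\omega_1=\nu_1=1$.

Let $A$ index the exponents $\nu_1,\nu_2,\dots$ Then $\sum1/\nu_k=\infty$, since the reciprocals of the primes already have a divergent sum. Suppose that
\[
\nu_{k_1}+\dots+\nu_{k_N}=j_1\nu_{l_1}+\dots+j_N\nu_{l_N}.
\]
Rational independence gives $j_1+\dots+j_N=N$. So all $j_i=1$, and then the two multisets agree. Every multiset from $A$ is thus isolated, and Theorem~\ref{thm:complete} applies.
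\end{proof}

\subsection{Proof of Corollary \ref{cor}}

For (1), apply completeness to $\one\{T\leq t\}$ minus its constant mean, where $T$ is the statistic. For (2), average the test function over all permutations of the sample. This leaves its expectation unchanged under any i.i.d.\ sampling, and by completeness the average equals $\gamma$ almost everywhere. For (3), every member of the family has a continuous density and is an $L^1$-limit of densities with a jump. These lie outside the family, so the test is exact and (2) applies. Statement (4) is the Lehmann-Scheff\'e theorem \cite{LehmannScheffe}, since the order statistic is sufficient. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:proofexact}

We need three lemmas. The first says that Eq.~(\ref{eq:identity}) determines the model, both globally and to first order. For a kernel $\psi$ with mean zero under a distribution $P$ of $Y$, define its \emph{gradient}
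\[
\dot\psi(y)=\sum_{i=1}^4\E_P[\psi(Y_1,\dots,Y_4)\mid Y_i=y].
\]
Let $L_0^2(P)$ be the space of square-integrable functions with mean zero, and let $\dot\ell$ be the vector of scores with respect to $(c,\beta)$.

\begin{mylemma}\label{lem:span}
\leavevmode
\begin{enumerate}[(1)]
\item A continuous distribution on $(0,\infty)$ under which all basic kernels have mean zero belongs to $\LL^*$.
\item For $P\in\LL$, every function in $L^2_0(P)$ orthogonal to $\dot\ell$ lies in the closed linear span of $\dot\psi_1,\dot\psi_2,\dots$
\end{enumerate}
\end{mylemma}

\begin{proof}
(1) Let $y^*=\sup\{y:S(y)>0\}$ and $W=1/S$ on $[0,y^*)$. Then $W$ is continuous, $W(0)=1$, and $W\to\infty$ at $y^*$. For $h=2^{-k}$ consider the increments $\Delta_j=W(jh)-W((j-1)h)\geq0$ with $jh<y^*$. By Eq.~(\ref{eq:factor}), $\Delta_j^2=\Delta_{j-1}\Delta_{j+1}$ whenever both neighbours are defined. For small $h$ some increment with two neighbours is positive. Positivity passes to the neighbours, so all increments are positive and form a geometric progression.

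Hence $W(y)=1+c\int_0^ye^{\beta t}dt$ on the grid, for some $c>0$ and real $\beta$. These constants are determined by $W(h)$ and $W(2h)$, so they do not change when $h$ is halved. By continuity the formula holds on $[0,y^*)$. Since $W$ is unbounded, $y^*=\infty$ and $\beta\geq0$.

(2) Let $g\in L_0^2(P)$ be orthogonal to all gradients. It suffices to show that $g$ is a linear combination of the scores. Put $\sigma(y)=\int_{(y,\infty)}g\,dP$. For the kernel Eq.~(\ref{eq:kernel}), the integral $\int\dot\psi g\,dP$ is the derivative at $t=0$ of the polynomial in Eq.~(\ref{eq:identity}) evaluated at $S+t\sigma$. The corresponding derivative of $W=1/S$ is $w=-\sigma/S^2$, a continuous function with $w(0)=0$. By Eq.~(\ref{eq:factor}) its increments $d_j$ on the grid of width $h=2^{-k}$ satisfy
\[
\frac{d_{j-1}}{\Delta_{j-1}}-2\,\frac{d_j}{\Delta_j}+\frac{d_{j+1}}{\Delta_{j+1}}=0,\qquad j\geq2 .
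\]
So $d_j/\Delta_j$ is affine in $j$. For the function $\partial_cW$ this ratio is $1/c$, and for $\partial_\beta W$ it is $jh$ plus a constant. Thus $w=u\,\partial_cW+v\,\partial_\beta W$ on the grid for a unique pair $(u,v)$. By uniqueness the pair does not change when $h$ is halved, so the equality holds everywhere. This means $\sigma=u\,\partial_cS+v\,\partial_\beta S$, and differentiation in $y$ gives $g=(u,v)\cdot\dot\ell$.
\end{proof}

We record some standard facts on $U$-statistics. Let $\Psi$ be a vector of basic kernels and let $\mathcal Z(\Psi)$ be the set of all distributions under which it has mean zero. Uniformly in $P\in\mathcal Z(\Psi)$,
\begin{equation}
\E\Big|Z_n(\Psi)-n^{-1/2}\sum_{i=1}^n\dot\Psi(Y_i)\Big|^2=\mathcal O(1/n),\qquad \E|Z_n(\Psi)|^4=\mathcal O(1).
\label{eq:hajek}
\end{equation}
The first bound follows from Hoeffding's variance formula \cite{Hoeffding48}. The second follows from Jensen's inequality and his representation of a $U$-statistic as an average of means of independent terms \cite{Hoeffding63}.

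Let $Z_\infty$ be centred Gaussian with the covariance matrix $\Sigma_P$ of $\dot\Psi$. The gradients are bounded independently of $P$. So Eq.~(\ref{eq:hajek}), smoothing and Lindeberg's replacement argument give
\begin{equation}
\sup_{P\in\mathcal Z(\Psi)}\ \sup_{\mathrm{Lip}(H)\leq1}\left|\E H(Z_n(\Psi))-\E H(Z_\infty)\right|\longrightarrow0 .
\label{eq:clt}
\end{equation}

For a random variable $\xi$ in $[0,1]$ let $d(\xi)$ be the $L^1$-Wasserstein distance of its distribution from the uniform one. The second lemma makes a candidate exactly uniform, at a cost that is asymptotically no more than this distance. It uses hedging along a solution of the heat equation, a device familiar from the game-theoretic central limit theorem \cite{ShaferVovk}.

\begin{mylemma}\label{lem:hedge}
For each candidate $j$ there are statistics $R^j_N$, depending on $Y_1,\dots,Y_N$ and on independent random numbers, such that:
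\begin{enumerate}[(1)]
\item $R_N^j$ is exactly uniform on $[0,1]$ for every $N$ and every $P\in\mathcal Z(\Psi^j)$;
\item $\E|R_N^j-H_N^j|\leq d(H^j(Z_\infty))+o(1)$ as $N\to\infty$, uniformly in $P\in\mathcal Z(\Psi^j)$.
\end{enumerate}
\end{mylemma}

\begin{proof}
We drop the index $j$. All estimates are uniform in $P\in\mathcal Z(\Psi)$. It is enough to obtain (2) with an extra term $2\varepsilon$ for fixed $\varepsilon>0$, since we may afterwards let $\varepsilon$ tend to zero slowly with $N$.

Choose an integer $L$, a number $\delta>0$ and functions $\chi_0,\dots,\chi_L$ on $\R^r$, with bounded derivatives up to order four, such that
\begin{equation}
\chi_l\geq\delta,\qquad \sum_l\chi_l=1,\qquad \sum_l\chi_l(x)\,|l/L-H(x)|\leq\varepsilon .
\label{eq:chi}
\end{equation}
To obtain them, take the indicators of $\lfloor LH(x)\rfloor=l$ for large $L$, mollify them in $x$, and mix them with a small multiple of the constant weights $1/(L+1)$.

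\emph{Construction.} Cut the sample into blocks of size $b=\lfloor N^{1/4}\rfloor$ and compute $\xi=Z_b(\Psi)$ in each block. Let $\hat\Sigma$ be the average of $\xi\xi^{\top}$ over the first $\lfloor N^{1/2}\rfloor$ blocks. Denote the values from the other blocks by $\xi_1,\dots,\xi_m$, so that $mb/N\to1$, and put $\Xi_k=m^{-1/2}(\xi_1+\dots+\xi_k)$. With the expectation taken over a standard normal vector $\zeta$ only, define
\begin{align*}
u_l(t,x)&=\E_\zeta\,\chi_l\big(x+\sqrt{1-t}\;\hat\Sigma^{1/2}\zeta\big),\qquad w_l=u_l(0,0),\\
\pi_l(k)&=w_l+m^{-1/2}\sum_{i=1}^k\nabla u_l\left(\tfrac{i-1}m,\Xi_{i-1}\right)\cdot\xi_i .
\end{align*}
We have $u_l\geq\delta$ and $\sum_lu_l=1$, hence $\sum_l\pi_l(k)=1$. The increments of $\pi_l$ are bounded by a deterministic constant times $\sqrt{b/m}$, and so by $\delta/2$ for large $N$. For the finitely many other $N$ let $R_N$ be an independent uniform number.

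Let $\tau$ be the first $k$ with $\min_l\pi_l(k)<\delta/2$, or $\tau=m$ if there is none. Then $\pi(\tau)$ is a probability vector. Draw a label $\Lambda$ from it, draw an independent uniform number $V$, and put
\[
R_N=w_0+\dots+w_{\Lambda-1}+Vw_\Lambda .
\]

\emph{Exactness.} Given $\hat\Sigma$, the $\xi_i$ are independent with mean zero, so each $\pi_l$ is a martingale. By optional stopping, $\mathrm{prob}(\Lambda=l\mid\hat\Sigma)=w_l$. Hence $R_N$ is uniform given $\hat\Sigma$, which proves (1).

\emph{Accuracy.} Let $\Sigma_b=\E\,\xi\xi^\top$. By Eq.~(\ref{eq:hajek}), $\Sigma_b-\Sigma_P\to0$, and $\hat\Sigma-\Sigma_b\to0$ in $L^2$. We may therefore work on the event $\|\hat\Sigma-\Sigma_b\|\leq1$. Since $\partial_tu_l=-\frac12\operatorname{tr}(\hat\Sigma\nabla^2u_l)$, Taylor's formula at $(\frac{i-1}m,\Xi_{i-1})$ gives
\[
\begin{split}
u_l\left(\tfrac im,\Xi_i\right)-u_l\left(\tfrac{i-1}m,\Xi_{i-1}\right)
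={}&\frac{\nabla u_l\cdot\xi_i}{\sqrt m}+\frac{\operatorname{tr}\big[\nabla^2u_l\,(\xi_i\xi_i^\top-\Sigma_b)\big]}{2m}\\
&+\mathcal O\left(\frac{\|\hat\Sigma-\Sigma_b\|}m+\frac{1+|\xi_i|^3}{m^{3/2}}\right).
\end{split}
\]
The second terms on the right are martingale differences with variance $\mathcal O(m^{-2})$. Summation and Doob's inequality yield
\[
\max_{k\leq m}\left|\pi_l(k)-u_l(k/m,\Xi_k)\right|\longrightarrow0\quad\text{in probability.}
\]
As $u_l\geq\delta$, we have $\tau=m$ with probability tending to one. By Eq.~(\ref{eq:hajek}) also $\Xi_m-Z_N(\Psi)\to0$ in $L^2$. Thus $\pi_l(\tau)-\chi_l(Z_N(\Psi))\to0$ in probability, and Eq.~(\ref{eq:chi}) gives
\[
\E|\Lambda/L-H_N|\leq\varepsilon+o(1).
\]

Given $\hat\Sigma$, the pair $(\Lambda/L,R_N)$ is the monotone coupling of $\sum_lw_l\delta_{l/L}$ with the uniform distribution, and this coupling attains the Wasserstein distance. Since $\hat\Sigma-\Sigma_P\to0$, we have $w_l-\E\chi_l(Z_\infty)\to0$ in probability. Using Eq.~(\ref{eq:chi}) once more,
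\[
\E|R_N-\Lambda/L|\leq d(H(Z_\infty))+\varepsilon+o(1).
\]
Adding the last two bounds proves (2).
\end{proof}

The third lemma extracts the random numbers from the data. For finitely many atomless distributions this is classical \cite{DWW}, and our argument follows the extreme point proof of Lyapunov's theorem \cite{Lindenstrauss}. What makes it work for the infinite family $\LL$ is a dimension count.

\begin{mylemma}\label{lem:U}
Let $N\geq4$ and $h=2^{-k}$. There is a symmetric Borel function $U:(0,\infty)^N\to[0,1]$ such that $U(Y_1,\dots,Y_N)$ is uniform and independent of the counts in the cells $(jh,(j+1)h]$. This holds under every member of $\LL$ and under every density that is constant on these cells.
\end{mylemma}

\begin{proof}
Let $\mathcal M$ consist of Lebesgue measure on $(0,\infty)^N$ and of all product measures $P^N$ with $P\in\LL$.

\emph{Step 1: dimension count.} Let $B=\prod_i(n_i\delta,(n_i+1)\delta]$ be a dyadic cube. Divide it into $M^N$ equal cubes $B_\nu$, where $M$ is a power of two. We claim that the functions $\mu\mapsto\mu(B_\nu)$ on $\mathcal M$ span a space of dimension at most $C_BM^3$, with $C_B$ independent of $M$.

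Put $q=e^{\beta\delta/M}>1$ and $L=M\max_i(n_i+1)$. By Eq.~(\ref{eq:S}), each $P^N(B_\nu)$ is $(1+\lambda)^N$ times a linear combination of products
\[
\prod_{i=1}^N\frac1{\lambda+q^{j_i}},\qquad 0\leq j_i\leq L .
\]
Partial fractions in $\lambda$ turn such a product into
\[
\sum_{j=0}^L\sum_{e=1}^N\frac{\rho_{j,e}(q)}{(\lambda+q^j)^e},
\]
where $\rho_{j,e}$ is a linear combination of products of $N-e$ factors $(q^{j_i}-q^j)^{-1}$ with $j_i\neq j$. So $\rho_{j,e}$ is a rational function that is bounded at infinity. It has a pole of order at most $NL$ at zero, poles of order at most $N$ at the roots of unity of order at most $L$, and no other poles. There are at most $L^2$ such roots of unity. The rational functions with these properties form a space of dimension at most $1+NL+NL^2$. Adding one dimension for Lebesgue measure, the total is at most $1+N(L+1)(1+NL+NL^2)$, as claimed.

\emph{Step 2: halving a cube.} For $t\in[0,1]$ consider the polytope
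\[
\Big\{x\in[0,1]^{M^N}:\ \sum_\nu x_\nu\,\mu(B_\nu)=t\,\mu(B)\ \text{ for all }\mu\in\mathcal M\Big\}.
\]
It contains the constant vector $t$, and its equations have rank at most $C_BM^3$. An extreme point therefore has at most $C_BM^3$ coordinates strictly between $0$ and $1$. Because $N\geq4$, we can choose $M$ so that these cubes fill at most half of the volume of $B$.

Start with $t=1/2$. Repeat the operation in each cube with $0<x_\nu<1$, now with $t=x_\nu$, and continue in this way. The resulting step functions take values in $[0,1]$ and have integral $\mu(B)/2$ for all $\mu\in\mathcal M$. At almost every point they are eventually constant and equal to $0$ or $1$. Call a set \emph{tiled} if, up to a null set, it is a countable disjoint union of dyadic cubes. By dominated convergence, $B$ splits into two tiled sets that have equal measure for every $\mu\in\mathcal M$. Working cube by cube, the same holds for every tiled set.

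\emph{Step 3: definition of $U$.} The intersection of $\{y_1<\dots<y_N\}$ with a product of open grid cells is open, hence tiled. Halve it, halve both parts, and so on. Let the successive choices be the binary digits of $U$. Conditionally on each such intersection, $U$ is uniform under every $\mu\in\mathcal M$. Put $U=0$ on the remaining null set and extend $U$ symmetrically. The intersections correspond exactly to the possible cell counts. If the density is constant on the cells, its $N$-fold product is a multiple of Lebesgue measure on each intersection. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Recall that $n=\lfloor N^{1/3}\rfloor$ and $N'=N-n^2$.

\emph{Choice of $J_N$ and $h_N$.} Fix two candidates $j$ and $j'$. Apply Lemma~\ref{lem:hedge}, and apply Eq.~(\ref{eq:clt}) to the vector $(\Psi^j,\Psi^{j'})$ at the sample sizes $N'$ and $n$. This gives, uniformly in $\theta\in\LL$,
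\begin{equation}
\E\big|R^j_{N'}-H^{j'}_{N'}\big|\leq d(H^j_n)+\E\big|H^j_n-H^{j'}_n\big|+o(1).
\label{eq:transfer}
\end{equation}
Choose $1\leq J_N\leq\sqrt n$ tending to infinity so slowly that the $o(1)$ is also uniform in $j,j'\leq J_N$. Steps 2--4 of the algorithm then involve finitely many basic kernels. Choose $h_N\leq N^{-2}$, a power of $1/2$, such that all their endpoints are multiples of $h_N$.

The output $\Pi_N$ is a function of the cell counts and of $U$, so it is a symmetric Borel function of the data. We write $\Pi_N^\circ$ for the output of steps 2--4 applied to the original sample with independent random numbers.

For a distribution $P$ with density $f$, let $\bar P$ have the density obtained by averaging $f$ over each cell. If $f$ has bounded variation, the two densities differ by $\mathcal O(h_N)$ in $L^1$. Hence, in total variation,
\begin{equation}
\|P^N-\bar P^N\|=\mathcal O(Nh_N)\longrightarrow0 .
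\label{eq:tv}
\end{equation}
This applies to the members of $\LL$, whose densities are bounded and unimodal.

\emph{Statement (1).} Let $P\in\LL$. By Lemma~\ref{lem:U}, the new sample $Y'$ of step 1 has distribution $\bar P^N$, and the remaining random numbers are independent of it. The survival functions of $P$ and $\bar P$ agree on the grid. So by Lemma~\ref{lem:identity} all kernels used have mean zero under $\bar P$. Condition on the pilot. In step 3 the coins are independent and fair, and in step 4 Lemma~\ref{lem:hedge}(1) applies. In both cases the output is exactly uniform. For small $N$ the output is $U$, which is uniform too.

\emph{Statement (2).} Fix $\theta\in\LL$. We first treat $\Pi_N^\circ$. Each $\hat m_i$ has mean zero and variance $\mathcal O(n^{-2})$. By Chebyshev's inequality step 3 is taken with probability $\mathcal O(J_N/n)$, which tends to zero.

Now consider $\hat\jmath$, defined by the rule of step 4 for every pilot. The distribution function of $T_n$ converges uniformly to the continuous function $K_\theta$. With the Dvoretzky-Kiefer-Wolfowitz inequality this shows that
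\[
\max_i\left|q_i-1+K_\theta(T_n(\text{group }i))\right|\longrightarrow0\quad\text{in probability.}
\]
Chebyshev's inequality and $J_N\leq\sqrt n$ then give $\max_{j\leq J_N}|\hat e(j)-e_n(j)|\to0$ in probability. Hence $\E\,e_n(\hat\jmath)\leq e_n(j')+o(1)$ for every fixed $j'$.

Since $1-K_\theta(T_n)$ is asymptotically uniform, the right-hand side of Eq.~(\ref{eq:transfer}) is at most $2e_n(j)+e_n(j')+o(1)$. The index $\hat\jmath$ is independent of the last $N'$ observations. Therefore
\[
\E\big|R^{\hat\jmath}_{N'}-H^{j'}_{N'}\big|\leq3e_n(j')+o(1),
\]
where both statistics are computed from those observations. By Eq.~(\ref{eq:hajek}), $H^{j'}_{N'}-H^{j'}_N\to0$ in $L^1$. It follows that
\[
\E\left|\Pi_N^\circ-1+K_\theta(T_N)\right|\leq3e_n(j')+e_N(j')+o(1).
\]
By Lemma~\ref{lem:approx} the left-hand side tends to zero.

By Eq.~(\ref{eq:tv}) the same conclusion holds for the new sample, that is, $\Pi_N-1+K_\theta(T_N(Y'))\to0$ in probability. It remains to replace $Y'$ by the original sample $Y$. For fixed $j$ and large $N$ the statistic $H^j_N$ depends only on the cell counts, so it takes the same value on both samples. Using Eq.~(\ref{eq:tv}) again,
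\[
\E\left|K_\theta(T_N(Y'))-K_\theta(T_N(Y))\right|\leq2e_N(j)+o(1).
\]
Lemma~\ref{lem:approx} now gives statement (2).

\emph{Statement (3).} Let $P\notin\LL^*$ have a density of bounded variation, and put $m_i=\E_P\psi_i$. By Lemma~\ref{lem:span}(1), $m_{i_0}>0$ for some $i_0$. With probability tending to one, $|\hat m_i-m_i|\leq n^{-1/2}$ for all $i\leq J_N$. On this event, for large $N$, step 3 is taken with a kernel of mean at least $m_{i_0}/2$. The $\lfloor N'/4\rfloor$ coins then have success probability at least $1/2+m_{i_0}/4$. So $\Pi_N^\circ\to0$ in probability under $P^N$.

By Eq.~(\ref{eq:tv}) the same holds under $\bar P^N$. Under $\bar P^N$, Lemma~\ref{lem:U} shows that $\Pi_N$ and $\Pi_N^\circ$ have the same distribution. A second use of Eq.~(\ref{eq:tv}) gives $\Pi_N\to0$ under $P^N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:blind}}

Fix $\beta>0$. The density of $Y$ is
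\[
\frac{\beta(1+\lambda)e^{-\beta y}}{(1+\lambda e^{-\beta y})^2}.
\]
It is holomorphic in $\lambda$ on $\operatorname{Re}\lambda>-1$. There we have $|1+\lambda e^{-\beta y}|\geq\min\{1,1+\operatorname{Re}\lambda\}$, so the density is bounded by a multiple of $e^{-\beta y}$, locally uniformly in $\lambda$. The rejection probability of a test is therefore holomorphic in this half-plane. If it equals $\gamma$ for $\lambda>0$, it equals $\gamma$ for all $\lambda>-1$, that is, for all $c>0$. Finally let $\beta\to0$ with $c$ fixed. The densities converge pointwise, and hence in $L^1$ by Scheff\'e's lemma. This covers $\beta=0$. \qed

\appendix
\section{Proof of Lemma \ref{lem:approx}}

The expansion of the estimated empirical process goes back to Durbin \cite{Durbin}. We verify it in the weighted form needed for the AD statistic.

\emph{The estimator.} The log-density of $Y$ is
\[
\ln c+\beta y-2\ln\left(1+\int_0^ye^{\ln c+\beta t}\,dt\right).
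\]
As in other proportional odds models \cite{HunterLange}, it is concave in $(\ln c,\beta)$. Indeed, the Hessian of the last logarithm is the covariance matrix of a random vector with an atom at $(0,0)$ and a density on the segment $\{1\}\times(0,y)$, and so it is positive definite. The derivatives up to order three are $\mathcal O(1+y^3)$, locally uniformly in $\theta$. By the classical theory \cite[Theorems 5.41 and 5.42]{vdV} the likelihood equations have a consistent root $\hat\theta$, and
\[
\sqrt N(\hat\theta-\theta)=N^{-1/2}\sum_iI^{-1}\dot\ell(Y_i)+o_P(1),
\]
where $I$ is the Fisher information. With probability tending to one this root lies in $\LL$, and by strict concavity it is then the maximum likelihood estimate.

\emph{The statistics.} Write $F=1-S$, let $\dot F$ be its gradient in $\theta$, and put
\[
k_y=\one_{(0,y]}-F(y)-\dot F(y)^\top I^{-1}\dot\ell,\qquad G_N(y)=N^{-1/2}\sum_ik_y(Y_i).
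\]
The function $k_y$ is the projection of $\one_{(0,y]}-F(y)$ onto the orthogonal complement of the scores. In particular $\E\,G_N(y)^2\leq F(y)S(y)$.

By Eq.~(\ref{eq:S}), near the true parameter the first two $\theta$-derivatives of $F$ are $\mathcal O((1+y)^2FS)$. They are therefore $\mathcal O(ye^{-ay})$ for some $a>0$. Taylor's formula gives, uniformly in $y$,
\[
\sqrt N\big(F_N(y)-\hat F(y)\big)=G_N(y)+o_P(1)\,ye^{-ay}.
\]

The AD weight $v_\theta=F'/(FS)$ is the hazard rate $\beta/(1+\lambda e^{-\beta y})$ divided by $F$. It is $\mathcal O(1+1/y)$. The logarithm of the hazard rate has $\theta$-derivatives that are bounded in $y$, locally uniformly in $\theta$. So the ratio of the fitted to the true hazard rate tends to one in probability, uniformly in $y$. The same follows for the cumulative hazards and then, by concavity of $1-e^{-x}$, for $\hat F/F$ and $v_{\hat\theta}/v_\theta$. Consequently $T_N$ equals, up to $o_P(1)$,
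\begin{equation}
\sup_y|G_N(y)|\qquad\text{or}\qquad\int_0^\infty G_N(y)^2\,v_\theta(y)\,dy .
\label{eq:limitstat}
\end{equation}

\emph{The limit.} The process $G_N$ is the empirical process minus an asymptotically normal combination of the components of $\dot F$. These are continuous and vanish at $0$ and $\infty$. By Donsker's theorem $G_N$ is asymptotically equicontinuous on $[0,\infty]$ and converges to a continuous centred Gaussian process $G$. The part of the integral in Eq.~(\ref{eq:limitstat}) outside $[\delta,1/\delta]$ has expectation at most $F(\delta)+S(1/\delta)$, and the same holds for $G$. Hence $T_N$ converges in distribution to the norm of $G$ in $C[0,\infty]$, or to its squared norm in $L^2(v_\theta\,dy)$.

No $k_y$ with $0<y<\infty$ vanishes, because the scores are continuous and the indicator is not. So the norm is almost surely positive. For a centred Gaussian element of a separable Banach space, the function $t\mapsto\mathrm{prob}(\|G\|\leq t)$ is positive and log-concave on $(0,\infty)$ \cite{Bogachev}. It is therefore continuous there, and $K_\theta$ is continuous.

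\emph{The approximation.} By equicontinuity and the tail bound above, the supremum in Eq.~(\ref{eq:limitstat}) can be replaced by a finite maximum and the integral by a Riemann sum. The error is arbitrarily small in probability for large $N$. Since $K_\theta$ is uniformly continuous, for each $\varepsilon>0$ there are points $y_1,\dots,y_s$ and a continuous function $\tilde H:\R^s\to[0,1]$ with
\[
\limsup_N\E\big|1-K_\theta(T_N)-\tilde H(G_N(y_1),\dots,G_N(y_s))\big|<\varepsilon .
\]

By Lemma~\ref{lem:span}(2), each $k_{y_i}$ is an $L^2$-limit of linear combinations of gradients of basic kernels. By Eq.~(\ref{eq:hajek}) we can therefore choose a vector $\Psi$ of basic kernels and a matrix $B$ such that $BZ_N(\Psi)$ is as close as we wish to $(G_N(y_i))_{i\leq s}$ in $L^2$ for large $N$. The latter vectors are tight and $\tilde H$ is uniformly continuous on compact sets. So the last bound holds with $2\varepsilon$ for $\tilde H(BZ_N(\Psi))$. Finally $Z_N(\Psi)$ is tight, and $x\mapsto\tilde H(Bx)$ is a locally uniform limit of functions from our countable set. This gives a candidate $j$ with $\limsup_Ne_N(j)<3\varepsilon$. \qed

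\end{document}
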